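# Sharp limits for linear statistics in goodness-of-fit tests for sparse distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Li and Qi combine Zelterman's statistic, the quadratic part of Pearson's chi-squared statistic, with one weighted sum of the cell counts. Their test is calibrated through the asymptotic independence of the two terms. We study how far this idea can be carried for $n$ observations in $k$ cells. We first prove a finite-sample inequality which bounds, in terms of entropy, the share of the variance of Zelterman's statistic that any linear statistic can explain. Under the moment condition of Chang, Li and Qi, and when no cell probability is below a fixed power of $1/k$, we then give a necessary and sufficient condition on $d$ for asymptotic independence from every family of $d$ subset counts. For equiprobable cells with $n=o(k)$ and $k=o(n^2)$ we obtain exact constants. The best $d$ subset counts asymptotically explain the share $\min(1,d/d^*)$ of the variance, where $d^*=2n\log(k/n)/\log n$. The same share determines the best power they can attain against local Dirichlet alternatives.

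## 1 Introduction

Suppose that $n$ independent observations are classified into $k\ge2$ cells, and let $o_i$ be the number that fall in cell $i$. The null hypothesis assigns positive probabilities $p_1,\dots,p_k$ to the cells, so the expected counts are $e_i=np_i$. Pearson's statistic splits into a quadratic and a linear part:

$$
\mathcal X_n^2=\sum_{i=1}^k\frac{(o_i-e_i)^2}{e_i}=S_{n1}+S_{n2},\qquad S_{n2}=\sum_{i=1}^k\frac{o_i-e_i}{e_i}.\tag{1.1}
$$

The quadratic part $S_{n1}$ is the statistic of Zelterman [23]. It equals $\mathcal X_n^2$ when the cells are equiprobable.

Normal limits for $\mathcal X_n^2$ with growing $k$ were obtained by Morris [21] and by Rempała and Wesołowski [22], among others. Haberman [14] showed that small expected counts can make Pearson's test badly biased. As a remedy, Chang, Li and Qi [5] proposed the statistics

$$
S_{n1}+c\,|\overline S_{n2}|,\qquad \overline S_{n2}=\sum_{i=1}^k\frac{c_i(o_i-e_i)}{e_i}.\tag{1.2}
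$$

Their critical values rest on the asymptotic independence of $S_{n1}$ and $\overline S_{n2}$. For equiprobable cells they take the weights $c_i$ to be constant on a subset of the cells and zero elsewhere. Then $\overline S_{n2}$ is an affine function of the number of observations in that subset.

One subset helps against one direction of departure, so it is natural to use many. This raises two questions. How many subsets can be used before independence from $S_{n1}$ fails? How much of the power of $S_{n1}$ can the subset counts supply by themselves? For a Gaussian vector, $d$ linearly independent linear forms explain the share $d/k$ of the variance of the sum of squares. For counts this is not the right answer, because integrality carries additional information.

McCullagh [20] studied Pearson's statistic conditionally on a fixed number of linear statistics. Koehler [18] treated sparse log-linear models with explicit maximum likelihood estimates. Kipnis [17] gave a sharp lower bound for testing equiprobability from the whole table, and Acharya et al. [1] gave rates when each observation is compressed separately. Braverman and Zamir [4] and Green-Maimon and Zamir [12] determined, up to constant factors, the memory needed to approximate $\sum o_i^2$ on worst-case data. Recovering an entire vector from subset sums is the coin-weighing problem; see Erdős and Rényi [8], Grebinski and Kucherov [11], and Feige and Lellouche [9]. The number $d^*$ in the abstract is the known threshold of that problem for $n$ items among $k$. As far as we know, no earlier result describes the joint behavior of $S_{n1}$ and an arbitrary growing family of subset counts.

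We show that, up to a constant factor, the best way to learn about $S_{n1}$ from a linear statistic is to recover some cells completely and ignore the others. The factor disappears asymptotically when almost all expected counts are small or large. The constructions are classical coin-weighing designs, and the new part is that nothing does better. The conclusion resembles Ancheta's theorem that linear lossy compression of fair bits cannot beat time sharing; see Massey [19].

Section 2 states the results, Section 3 applies them to some examples, and Section 4 lists what remains open. The Appendix contains the proofs.

## 2 Main results

We write $P$ and $\mathbb E$ for probability and expectation under the null hypothesis, and we assume $n\ge2$. In limit statements $k=k_n\to\infty$, and the $p_i$ may depend on $n$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Put

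$$
\sigma_{n1}^2=\frac{2(k-1)(n-1)}n,\qquad W_n=\frac{S_{n1}-(k-1)}{\sigma_{n1}},
$$

so that $W_n$ has mean $0$ and variance $1$.

A *linear statistic* is a vector $T=\sum_io_i\mathbf a_i$, where $\mathbf a_1,\dots,\mathbf a_k$ are fixed real vectors of any common dimension. Any finite family of sums $\overline S_{n2}$ is a linear statistic, up to a shift. The share of the variance of $S_{n1}$ explained by $T$ is

$$
R^2(T)=\operatorname{Var}\big(\mathbb E(W_n\mid T)\big).
$$

A single sum with rationally independent coefficients determines the whole table, so dimension does not control $R^2(T)$. Shannon entropy does. We denote it by $H$, use natural logarithms, and set $h_i=H(o_i)$.

**Theorem 2.1.** *Label the cells so that $h_1\le\dots\le h_k$, and let $1\le j\le k$. Every linear statistic with $H(T)\le h_1+\dots+h_j$ satisfies*

$$
R^2(T)\le\frac1{k-1}\min\Big\{49j,\ \ j+\frac kn+\sum_{i=1}^k\min\Big(1,\frac{11}{|\log e_i|}\Big)\Big\}.\tag{2.1}
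$$

*The statistic $T=(o_1,\dots,o_j)$ meets the entropy constraint and has $R^2(T)\ge(j-1)/(k-1)$.*

Thus the largest possible $R^2$ has order $j/k$ for all $j\ge2$, all sample sizes and all cell probabilities. It equals $j/k+o(1)$ if $|\log e_i|\to\infty$ uniformly outside a set of $o(k)$ cells. Linearity is essential. In the normal limit the sign of $W_n$, a single bit, explains the share $2/\pi$.

Next we consider *subset counts* $o(A)=\sum_{i\in A}o_i$. They correspond to weights $c_i$ proportional to $p_iI(i\in A)$ in (1.2). A *family of $d$ subset counts* is a vector $T=(o(A_1),\dots,o(A_d))$. The sets are nonrandom and may overlap in any way, and $d=d_n\ge1$. Define

$$
g(x)=(1+x)\log(1+x)-x\log x .
$$

This function is increasing and concave, with $g(0)=0$. We use two conditions:

$$
\frac1{k^2}\sum_{i=1}^k\frac1{e_i^2}\to0,\tag{2.2}
$$

$$
\frac1k\sum_{i=1}^k\min\Big(1,\frac{d\log n}{k\,g(e_i)}\Big)\to0.\tag{2.3}
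$$

Theorem 2.1 of [5] states that (2.2) implies $W_n\stackrel d\to N(0,1)$.

**Theorem 2.2.** *Assume (2.2).*

*(a) If (2.3) holds, then every sequence of families $T$ of $d$ subset counts satisfies*

$$
\mathbb E\sup_x\big|P(W_n\le x\mid T)-\Phi(x)\big|\to0\tag{2.4}
$$

*and $R^2(T)\to0$.*

*(b) Suppose that $\min_ip_i\ge k^{-\kappa}$ for a constant $\kappa\ge1$. If (2.3) fails, then some sequence of families of $d$ subset counts violates (2.4) and has $\limsup R^2(T)>0$.*

Conditioning on $T$ gives the following analogue of Theorem 2.4 of [5] for many subsets. The counts may be combined in any way, and they need not be asymptotically normal.

**Corollary 2.1.** *Assume (2.2) and (2.3). Let $T$ be a family of $d$ subset counts, let $\Gamma_n$ be any real function, and let $Z$ be standard normal and independent of $T$. Then*

$$
\sup_x\big|P(W_n+\Gamma_n(T)\le x)-P(Z+\Gamma_n(T)\le x)\big|\to0 .
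$$

To discuss power we use Dirichlet alternatives, as in Good [10]. For $0<u<n\sigma_{n1}/2$, define $\beta>0$ by

$$
\beta+1=\frac{n\sigma_{n1}}{2u}.\tag{2.5}
$$

Draw $q=(q_1,\dots,q_k)$ from the Dirichlet distribution with parameters $\beta p_1,\dots,\beta p_k$, and then draw the sample from $q$. Let $Q_u$ be the resulting law of the sample. Power against $Q_u$ is therefore power averaged over $q$. Under (2.2), the test $\{W_n>z_\alpha\}$ has limiting power $1-\Phi(z_\alpha-u)$; see Lemma A.3.

**Theorem 2.3.** *Let the cells be equiprobable, with $n/k\to0$ and $k/n^2\to0$. Put*

$$
d^*=\frac{2n\log(k/n)}{\log n}.
$$

*Suppose that $d/d^*\to\theta\in[0,\infty)$, and let $\theta_1=\min(1,\theta)$.*

*(a) The maximum of $R^2(T)$ over all families of $d$ subset counts tends to $\theta_1$.*

*(b) Fix $u>0$ and $\alpha\in(0,1)$. Consider all families $T$ of $d$ subset counts and all tests of level $\alpha$, possibly randomized, that depend on the data only through $T$. The largest power against $Q_u$ tends to*

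$$
1-\Phi\big(z_\alpha-u\sqrt{\theta_1}\big).
$$

The proof shows that both upper bounds hold for every linear statistic with $H(T)\le(\theta_1+o(1))\,n\log(k/n)$.

## 3 Some examples

First suppose that all $kp_i$ lie between two positive constants, as in the families simulated in [5], and that $k=o(n^2)$. Then (2.2) holds, and (2.3) says that $d=o(k\,g(n/k)/\log n)$. Theorem 2.2 gives the following thresholds.

| Number of cells | (2.4) holds for all families if and only if |
|---|---|
| $k\asymp n^\gamma$, $0<\gamma<1$ | $d=o(k)$ |
| $k\asymp n$ | $d=o(k/\log k)$ |
| $k\asymp n^\gamma$, $1<\gamma<2$ | $d=o(n)$ |

Only the first row agrees with the Gaussian count of degrees of freedom.

With unequal probabilities the threshold is governed by the rare cells. Let $n=k^2$, let half of the cells have $e_i=k^{-1/3}$, and let the others be equiprobable. The average expected count is $k$, and (2.2) holds. Nevertheless (2.4) holds for all families if and only if $d=o(k^{2/3})$.

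Loss of independence affects the size of a test. In Theorem 2.3 with $\theta>1$, some family determines the whole table with probability tending to one. We can then choose $\Gamma_n(T)=W_n+o_p(1)$. If the test based on $W_n+\Gamma_n(T)$ is calibrated as in Corollary 2.1, its size tends to $1-\Phi(z_\alpha/\sqrt2)$. This is about $0.12$ for $\alpha=0.05$.

Finally, the lottery application in [5] combines Pearson's statistic with a count based on the first digit of the winning number. Consider equiprobable $D$-digit numbers, with $k=10^D\asymp n$. The joint frequency tables for all choices of $\lfloor2D/3\rfloor$ digit positions contain at most $2^D10^{2D/3}\le9.3^D=o(k/\log k)$ subset counts. Pearson's statistic is therefore asymptotically independent of all these tables together.

## 4 Concluding remarks

The independence behind the tests (1.2) extends from one subset count to any family satisfying (2.3). Under the assumptions of Theorem 2.2(b) it extends no further. Theorem 2.3(b) is consistent with the power gains reported in [5], where the alternatives are correlated with the chosen weights. It measures what subset counts can achieve when no direction is favored.

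Some questions are left open. When a positive fraction of the expected counts stay bounded away from $0$ and $\infty$, Theorem 2.1 is in general sharp only up to a constant factor. We have not found the exact constants of Theorem 2.3 for $k=O(n)$. We also do not know the exact condition on $d$ when cell probabilities may be smaller than every power of $1/k$.

## Appendix: Proofs of the Main Results

Let $X_1,\dots,X_n$ be the cells of the successive observations, and let $\mathcal F_\ell=\sigma(X_1,\dots,X_\ell)$. Write

$$
\delta_{i,\ell}=I(X_\ell=i)-p_i,\qquad N_{i,\ell}=\sum_{m\le\ell}I(X_m=i),\qquad \Delta_{i,\ell}=N_{i,\ell}-\ell p_i .
$$

The martingale representation in [5, Lemma A.1 and proof of Lemma A.3], together with $\sum_i\Delta_{i,\ell}=0$, gives

$$
S_{n1}-(k-1)=\sum_{i=1}^k\frac1{np_i}\sum_{\ell\ne m}\delta_{i,\ell}\delta_{i,m}=\sum_{\ell=1}^{n-1}\xi_\ell,\qquad
\xi_\ell=\frac2n\sum_{i=1}^k\frac{\Delta_{i,\ell}}{p_i}I(X_{\ell+1}=i).\tag{A.1}
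$$

We write $K(\cdot\|\cdot)$ for Kullback–Leibler divergence and use the standard facts in Cover and Thomas [6]. In particular, a nonnegative integer-valued variable with mean $x$ and variance $v$ has entropy at most

$$
\min\Big\{g(x),\ \tfrac12\log\big(2\pi\mathrm e\,(v+\tfrac1{12})\big)\Big\}.\tag{A.2}
$$

Let $\phi_\mu(x)=x\log(x/\mu)-x+\mu\ge0$ for $x\ge0$ and $\mu>0$. We need two lower bounds:

$$
\phi_\mu(x)\ge\frac{|x-\mu|}2\log\Big(1+\frac{|x-\mu|}\mu\Big),\tag{A.3}
$$

$$
\phi_\mu(x)\ge\min(x,1)^2\log(1/\mu)-2x\qquad(\mu\le1).\tag{A.4}
$$

For $x\ge\mu$, (A.3) is the inequality $\log(1+t)\ge2t/(2+t)$. For $x<\mu$ it follows from $\phi_\mu(x)\ge(x-\mu)^2/(2\mu)$. Inequality (A.4) is clear for $x\ge1$, and its right side is nonpositive for $x<\mu$. For $\mu\le x\le1$, use $x\log(x/\mu)\ge x^2\log(x/\mu)\ge x^2\log(1/\mu)-x$.

For a linear statistic $T$, put $T_\ell=\sum_{m\le\ell}\mathbf a_{X_m}$, so that $T_0=0$ and $T_n=T$. Let $f_\ell$ be the probability mass function of $T_\ell$. Define

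$$
M_{i,\ell}=\mathbb E(N_{i,\ell}\mid T_\ell)=\ell P(X_\ell=i\mid T_\ell),\qquad
\rho_{i,\ell}=\frac{\operatorname{Var}M_{i,\ell}}{\ell p_i}\in[0,1],\qquad
\eta_{i,\ell}=\frac{\mathbb E\phi_{\ell p_i}(M_{i,\ell})}\ell,
$$

$$
\rho_i=\sum_{\ell=1}^{n-1}\frac{2\ell}{n(n-1)}\,\rho_{i,\ell},\qquad \eta_i=\sum_{\ell=1}^n\eta_{i,\ell}.
$$

The first lemma distributes the explained variance and the entropy over the cells. Part (b) is the entropy identity for random walks of Kaimanovich and Vershik [16]. Part (c) adapts the variance-drop argument of Artstein et al. [2].

**Lemma A.1.** *(a) $(k-1)R^2(T)\le\sum_i\rho_i$.*

*(b) The increments $J_\ell=H(T_\ell)-H(T_{\ell-1})$ are nonincreasing, and $J_\ell=\sum_i\eta_{i,\ell}$. In particular, $H(T)=\sum_i\eta_i$.*

*(c) For each $i$, the sequence $\rho_{i,\ell}$ is nonincreasing in $\ell$.*

*Proof.* (a) Let $\hat\xi_\ell=\mathbb E(\xi_\ell\mid T_\ell,X_{\ell+1},\dots,X_n)$. The statistic $T$ is a function of these conditioning variables, so

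$$
\sigma_{n1}\mathbb E(W_n\mid T)=\mathbb E\Big(\sum_\ell\hat\xi_\ell\,\Big|\,T\Big).
$$

By independence, $\hat\xi_\ell$ is obtained from $\xi_\ell$ by replacing $\Delta_{i,\ell}$ with $M_{i,\ell}-\ell p_i$. These quantities sum to zero over $i$. Hence the $\hat\xi_\ell$ are again martingale differences, and $\mathbb E\hat\xi_\ell^2=4\ell n^{-2}\sum_i\rho_{i,\ell}$. Jensen's inequality gives (a).

(b) The sum $\sum_i\eta_{i,\ell}$ is the mutual information between $X_\ell$ and $T_\ell$, which equals $H(T_\ell)-H(T_{\ell-1})$. By symmetry it is also the mutual information between $X_1$ and $T_\ell$. It is nonincreasing because $X_1\to T_\ell\to T_{\ell+1}$ is a Markov chain.

(c) For $1\le m\le\ell+1$, let

$$
V_m=\mathbb E(\Delta_{i,\ell+1}-\delta_{i,m}\mid T_{\ell+1},X_m)=\mathbb E(\Delta_{i,\ell+1}-\delta_{i,m}\mid T_{\ell+1}-\mathbf a_{X_m}).
$$

This variable is centered, has variance $\ell p_i\rho_{i,\ell}$, and does not depend on $X_m$. In the Hoeffding decompositions of $V_1,\dots,V_{\ell+1}$, each nonempty index set therefore occurs at most $\ell$ times. The Cauchy–Schwarz inequality gives

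$$
\operatorname{Var}\sum_mV_m\le\ell\sum_m\operatorname{Var}V_m=\ell^2(\ell+1)p_i\rho_{i,\ell}.
$$

On the other hand, $\mathbb E(\sum_mV_m\mid T_{\ell+1})=\ell\,\mathbb E(\Delta_{i,\ell+1}\mid T_{\ell+1})$ has variance $\ell^2(\ell+1)p_i\rho_{i,\ell+1}$. ∎

The weights that define $\rho_i$ increase with $\ell$. Part (c) and two applications of Chebyshev's sum inequality therefore give

$$
\sum_{\ell=1}^{n-1}\omega_\ell\,\rho_{i,\ell}\ge\rho_i\sum_{\ell=1}^{n-1}\omega_\ell\qquad\text{whenever }\omega_1\ge\dots\ge\omega_{n-1}\ge0.\tag{A.5}
$$

**Lemma A.2.** *For every cell $i$,*

$$
\rho_i\,g(e_i)\le49\,\eta_i\qquad\text{and}\qquad(\rho_i-\varepsilon_i)h_i\le\eta_i,
$$

*where $\varepsilon_i=n^{-1}+\min(1,11/|\log e_i|)$.*

*Proof.* Fix $i$ and $\ell$, and abbreviate $\mu=\ell p_i$ and $M_\ell=M_{i,\ell}$.

*The first inequality.* If $0\le x\le4\mu+2$, then $|x-\mu|\le U:=3\mu+2$. By (A.3) and concavity of the logarithm,

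$$
\phi_\mu(x)\ge(x-\mu)^2\,\frac{\log(1+U/\mu)}{2U}\ge\frac{(x-\mu)^2}{10}\log\Big(1+\frac1\mu\Big).\tag{A.6}
$$

For the last step, use $1\le U\le5$ if $\mu\le1$. If $\mu>1$, use $U\le5\mu$ and $\log(1+U/\mu)>1$.

Larger values of $M_\ell$ can occur only if $\ell\ge3$, and we control them by linearity. Write $M_\ell(t)$ for the value of $M_\ell$ on $\{T_\ell=t\}$. Whenever $M_\ell(t)>0$, exchangeability gives

$$
f_\ell(t)M_\ell(t)=\mu f_{\ell-1}(t-\mathbf a_i),\qquad
\mathbb E(N_{i,\ell}^2\mid T_\ell=t)=M_\ell(t)\big(1+M_{\ell-1}(t-\mathbf a_i)\big).
$$

A conditional variance is nonnegative, so the second identity implies $M_\ell(t)\le1+M_{\ell-1}(t-\mathbf a_i)$. Combining this with the first identity, we get

$$
\mathbb E\big(M_\ell^2;\,M_\ell>4\mu+2\big)\le\mu\,\mathbb E\big(1+M_{\ell-1};\,M_{\ell-1}>4\mu+1\big)\le4\mu\ell\,\eta_{i,\ell-1}.\tag{A.7}
$$

The last step holds because $\phi_{(\ell-1)p_i}(x)\ge x(\log4-3/4)\ge(1+x)/4$ for $x>4\mu+1$.

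Put $\omega_\ell=p_i\log(1+1/(\ell p_i))$ and $\eta_{i,0}=0$. Since $\mu\log(1+1/\mu)\le1$, (A.6) and (A.7) yield

$$
\omega_\ell\,\rho_{i,\ell}\le10\,\eta_{i,\ell}+4\,\eta_{i,\ell-1}.
$$

By (A.5), $\rho_i\Omega\le14\eta_i$, where $\Omega=\sum_{\ell<n}\omega_\ell$. As $g'(x)=\log(1+1/x)$, we have $\Omega\ge g(e_i)-g(p_i)$. Moreover $g(p_i)\le\omega_1+p_i\le\frac52\omega_1$. Thus $g(e_i)\le\frac72\Omega$, which proves the first inequality.

*The second inequality.* Put $L=|\log e_i|$. We may assume $\rho_i>\varepsilon_i$, so that $L>11$.

Suppose first that $e_i<1$. The function $(x^2-1)_+$ is convex, so

$$
\mathbb E(M_\ell^2-1)_+\le\mathbb E(N_{i,\ell}^2-1)_+\le\tfrac32\,\mathbb E\,N_{i,\ell}(N_{i,\ell}-1).\tag{A.8}
$$

The right side is at most $\frac32\mu^2$. Hence $\mathbb E\min(M_\ell,1)^2\ge\mu(\rho_{i,\ell}-e_i)$. Since $\log(1/\mu)\ge L$ and $e_iL\le1$, (A.4) gives $\eta_{i,\ell}\ge p_i(\rho_{i,\ell}L-3)$. Using (A.5) with constant weights, and then (A.2), we obtain

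$$
\eta_i\ge e_i\big((\rho_i-n^{-1})L-3\big),\qquad h_i\le e_i(L+2).
$$

These two bounds imply the claim.

Now suppose that $e_i>1$, and let $\ell_0=\lceil1/p_i\rceil\le n$. For $\ell\ge\ell_0$ we have $\mu\ge1$. The bound $\mathbb E\Delta_{i,\ell}^4\le\mu+3\mu^2$ then gives $\mathbb E|M_\ell-\mu|^3\le\mathbb E|\Delta_{i,\ell}|^3\le2\mu^{3/2}$. From (A.3) and $\log(1+t)\ge t-t^2$,

$$
\eta_{i,\ell}\ge\frac{\rho_{i,\ell}}{2\ell}-p_i^{-1/2}\ell^{-3/2}.
$$

In the definition of $\rho_i$, the indices below $\ell$ have total weight at most $\ell/n$. So $\rho_{i,\ell}\ge\rho_i-\ell/n$ by Lemma A.1(c). Summing over $\ell_0\le\ell\le n$ gives

$$
\eta_i\ge\frac{\rho_i}2(L-\log2)-\frac12-3\ge\frac{\rho_iL}2-4.
$$

Since $h_i\le(L+3)/2$ by (A.2), the claim follows. ∎

We next turn to $Q_u$. Under this law the observations form a Pólya urn:

$$
Q_u(X_{\ell+1}=i\mid\mathcal F_\ell)=p_i+\frac{\Delta_{i,\ell}}{\beta+\ell}.\tag{A.9}
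$$

The following expansion will be used twice. Let $\zeta_\ell>-1$ be an array of martingale differences with $\sum\mathbb E\zeta_\ell^4\to0$, and suppose that the sum $V$ of their conditional variances is bounded in probability. Then $\max|\zeta_\ell|\to0$ in probability, and $\mathbb E(\sum\zeta_\ell^2-V)^2\to0$. Taylor's formula gives

$$
\sum_\ell\log(1+\zeta_\ell)=\sum_\ell\zeta_\ell-\frac V2+o_p(1).\tag{A.10}
$$

**Lemma A.3.** *Assume (2.2), and let $u=u_n\to u_0\in(0,\infty)$. Under $P$,*

$$
\log\frac{dQ_u}{dP}=u_0W_n-\frac{u_0^2}2+o_p(1).
$$

*The likelihood ratios are uniformly integrable, and $W_n\stackrel d\to N(u_0,1)$ under $Q_u$.*

*Proof.* By (2.5), (A.1) and (A.9), the likelihood ratio is $\prod_{\ell<n}(1+\zeta_\ell)$, where

$$
\zeta_\ell=u\,\frac{\beta+1}{\beta+\ell}\,\frac{\xi_\ell}{\sigma_{n1}}.
$$

The middle factor tends to $1$ uniformly in $\ell$, since $n/\beta\to0$.

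Condition (2.2) implies $\sum e_i^{-1}=o(k^2)$. Hence $\sum_\ell\mathbb E\xi_\ell^4\le16\sum_i(e_i^{-2}+3e_i^{-1})=o(k^2)$. Also $\mathbb E(\xi_\ell^2\mid\mathcal F_\ell)=4\ell n^{-2}\mathcal X_\ell^2$. Here $\mathcal X_\ell^2$ is Pearson's statistic for the first $\ell$ observations, whose variance is at most $2k+\ell^{-1}\sum p_i^{-1}$. The sum of these conditional variances therefore has mean $\sigma_{n1}^2$ and standard deviation at most $4(2k+\sum e_i^{-1})^{1/2}=o(k)$.

Now (A.10) gives the expansion. Since $W_n\stackrel d\to N(0,1)$, the likelihood ratios converge in law to a variable with mean one. The remaining statements follow. ∎

**Lemma A.4.** *If the linear statistic $T$ takes at most $\exp(b)$ values, then for every $\lambda>0$ its laws under $Q_u$ and $P$ satisfy*

$$
K(Q_u^T\|P^T)\le u^2\Big\{\frac{98\,b}{(k-1)g(\lambda)}+\frac{\#\{i:e_i<\lambda\}}{k-1}+\frac{2u}{\sigma_{n1}}\Big(1+\frac2\lambda\Big)\Big\}.
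$$

*Proof.* Write $Q=Q_u$. The variable $T_{\ell+1}$ is a function of $(T_\ell,X_{\ell+1})$, and $T_1$ has the same law under $P$ and $Q$. Apply data processing and the chain rule at each step, and bound each conditional divergence by the chi-squared divergence. With (A.9), this gives

$$
K(Q^T\|P^T)\le\frac1{(\beta+1)^2}\sum_{\ell=1}^{n-1}\sum_{i=1}^k\frac{\mathbb E_Q\big[\mathbb E_Q(\Delta_{i,\ell}\mid T_\ell)^2\big]}{p_i}.
$$

Given $q$, the observations are independent. Let $\rho_{i,\ell}(q)$ and $\rho_i(q)$ be defined with $q$ in place of $p$, and put $y_i=q_i/p_i$. Conditioning on $q$ as well as $T_\ell$ can only increase the second moment. So the numerator above is at most $\mathbb E_Q[\ell q_i\rho_{i,\ell}(q)+\ell^2(q_i-p_i)^2]$. Since $\operatorname{Var}q_i=p_i(1-p_i)/(\beta+1)$, (2.5) gives

$$
K(Q^T\|P^T)\le u^2\Big\{\frac1{k-1}\sum_i\mathbb E_Q\,y_i\rho_i(q)+\frac{2u}{\sigma_{n1}}\Big\}.
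$$

A cell with $e_i<\lambda$ contributes at most $\mathbb E_Qy_i=1$ to the sum. For the other cells, use $y\le2\min(1,y)+(y-1)^2$ and $g(nq_i)\ge\min(1,y_i)g(\lambda)$ to get

$$
y_i\rho_i(q)\le\frac{2\rho_i(q)g(nq_i)}{g(\lambda)}+(y_i-1)^2.
$$

Lemmas A.1(b) and A.2, applied to $q$, give $\sum_i\rho_i(q)g(nq_i)\le49b$. Finally, $\mathbb E_Q(y_i-1)^2\le2u/(\lambda\sigma_{n1})$ for these cells. ∎

For the exact power bound we replace the urn by a Markov chain with the same one-time marginals. This device is familiar from Gyöngy [13].

**Lemma A.5.** *Let the cells be equiprobable, with $n/k\to0$ and $k/n^2\to0$, and put $\Lambda=\log(k/n)$. Fix $u>0$ and $\theta\ge0$. If $T$ is linear and $H(T)\le(\theta+o(1))n\Lambda$, then every test of level $\alpha$ based on $T$ has power at most $1-\Phi(z_\alpha-u\sqrt\theta)+o(1)$ against $Q=Q_u$.*

*Proof.* All estimates below are uniform in $\ell$. We have $k/\beta^2\sim2u^2/n^2$ and $\beta/k\to\infty$. Consequently, for each fixed $r$, the $r$-th factorial moment of $N_{i,\ell}$ under $Q$ is $O((\ell/k)^r)$. Applying Lemma A.4 to the whole table, which is sufficient, and letting $\lambda\to\infty$, we get $K(Q\|P)=O(1)$. Put

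$$
M'_{i,\ell}=\mathbb E_Q(N_{i,\ell}\mid T_\ell),\qquad D_\ell=\frac1\ell\sum_i\phi_{\ell/k}(M'_{i,\ell}).
$$

Thus $D_\ell$ is the divergence of $Q(X_\ell\in\cdot\mid T_\ell)$ from the uniform law.

*Step 1: $D_\ell$ is essentially bounded by a nonrandom sequence.* The ratio $Y=f_{\ell-1}(T_{\ell-1})/f_\ell(T_\ell)$ equals $kP(X_\ell=i\mid T_\ell)$ evaluated at $i=X_\ell$. Therefore $Y\le k$ and $P(Y\le y)\le y$, which imply $\mathbb E\log^2Y\le\log^2k+2$. The Efron–Stein inequality [3, Section 3.1] now gives

$$
\operatorname{Var}\log f_\ell(T_\ell)\le\ell(\log^2k+2).
$$

Let $s=\lceil n^{2/3}\rceil$. For $s<\ell\le n$, put

$$
G=\frac1s\log\frac{f_{\ell-s}(T_{\ell-s})}{f_\ell(T_\ell)}\le\log k.
$$

By Lemma A.1(b), $\mathbb EG\le J_{\ell-s}$. For large $n$ we have $\log k\le2\log n$, and Chebyshev's inequality gives $P(G>J_{\ell-s}+1)\le n^{-1/4}$. Every event $A$ satisfies $Q(A)\log(1/P(A))\le K(Q\|P)+\log2$. So the same event has $Q$-probability $O(1/\log n)$, and hence $\mathbb E_Q(G-J_{\ell-s})_+=O(1)$.

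Let $\pi_P$ and $\pi_Q$ be the conditional laws of $(X_{\ell-s+1},\dots,X_\ell)$ given $T_\ell$, under $P$ and $Q$. The log-density of $\pi_P$ with respect to the uniform law is $sG$. Divergence from a product measure is at least the sum of the marginal divergences, so

$$
sD_\ell\le K(\pi_Q\|\text{uniform})=K(\pi_Q\|\pi_P)+s\,\mathbb E_Q(G\mid T_\ell).
$$

Since $\mathbb E_QK(\pi_Q\|\pi_P)\le K(Q\|P)$, we conclude that

$$
\mathbb E_Q(D_\ell-J_{\ell-s})_+=O(1).\tag{A.11}
$$

*Step 2: a Markov version of $Q$.* Define a law $\widetilde Q$ for the sample by

$$
\widetilde Q(X_{\ell+1}=i\mid\mathcal F_\ell)=Q(X_{\ell+1}=i\mid T_\ell),\qquad 0\le \ell<n.
$$

By induction, each $T_\ell$ has the same law under $\widetilde Q$ as under $Q$. In particular, our test has the same power against both. By (A.9),

$$
\frac{d\widetilde Q}{dP}=\prod_{\ell=1}^{n-1}(1+\zeta_\ell),\qquad \zeta_\ell=\frac{kM'_{X_{\ell+1},\ell}-\ell}{\beta+\ell}.
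$$

The $\zeta_\ell$ are martingale differences under $P$. Their conditional moments $v_\ell=\mathbb E(\zeta_\ell^2\mid\mathcal F_\ell)$ and $w_\ell=\mathbb E(\zeta_\ell^4\mid\mathcal F_\ell)$ are functions of $T_\ell$, so their laws under $\widetilde Q$ may be computed under $Q$. By (A.4),

$$
v_\ell\le\frac k{\beta^2}\sum_i(M'_{i,\ell})^2\le\frac k{\beta^2}\Big\{\frac{\ell(D_\ell+2)}\Lambda+\sum_i\big((M'_{i,\ell})^2-1\big)_+\Big\}.
$$

As in (A.8), the last sum has $Q$-mean $O(\ell^2/k)=o(n)$. The first bound shows that $\sum_{\ell\le s}v_\ell$ has mean $O(s^2/n^2)$. Because $J_\ell$ is nonincreasing,

$$
\sum_{s<\ell<n}\ell J_{\ell-s}\le\Big(\frac{n+1}2+s\Big)H(T)\le(\theta+o(1))\frac{n^2\Lambda}2 .
$$

Together with (A.11) and $\Lambda\to\infty$, these estimates give

$$
\mathbb E_{\widetilde Q}\Big(\sum_\ell v_\ell-\theta u^2\Big)_+\to0.\tag{A.12}
$$

Furthermore, $\mathbb E_Q\sum_i(M'_{i,\ell}-\ell/k)^4=O(n)$ by Jensen's inequality and the factorial moment bounds. Hence

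$$
\mathbb E_{\widetilde Q}\sum_\ell w_\ell=O(n^2k^3/\beta^4)=O(k/n^2)\to0.\tag{A.13}
$$

*Step 3: comparison with a normal shift.* Fix $v>\theta u^2$. Replace $\zeta_\ell$ by zero from the first $\ell$ at which $\sum_{m\le\ell}v_m>v$ or $\sum_{m\le\ell}w_m>\sqrt k/n$. This decision is made before $X_{\ell+1}$ is drawn, so the new variables $\zeta'_\ell$ are martingale differences under $P$. By (A.12) and (A.13), the law with density $\prod(1+\zeta'_\ell)$ is within $o(1)$ of $\widetilde Q$ in total variation.

The sum $V'$ of the conditional variances of the $\zeta_\ell'$ is at most $v$, and $\sum\mathbb E(\zeta'_\ell)^4\to0$. Take an independent standard normal variable $Z$ and put

$$
L^*=\prod_\ell(1+\zeta'_\ell)\,\exp\Big(\sqrt{v-V'}\,Z-\frac{v-V'}2\Big).
$$

The last factor has conditional mean one given the sample. So a test $\varphi$ based on $T$ has power $\mathbb E\varphi L^*+o(1)$.

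Write $Z$ as a sum of $n$ independent $N(0,1/n)$ variables. Then $\sum\zeta'_\ell+\sqrt{v-V'}Z$ is a martingale sum with total conditional variance $v$, and the sum of the fourth moments of its differences tends to zero. The martingale central limit theorem [15, Corollary 3.1] and (A.10) give $\log L^*\stackrel d\to N(-v/2,v)$. For $c=\exp(\sqrt v\,z_\alpha-v/2)$ we obtain

$$
\mathbb E\varphi L^*\le c\alpha+\mathbb E(L^*-c)_+=c\alpha+1-\mathbb E\min(L^*,c)\to1-\Phi(z_\alpha-\sqrt v).
$$

Let $v\downarrow\theta u^2$. ∎

The last two lemmas supply the constructions. The first is the usual random design for coin weighing [8, 9, 11].

**Lemma A.6.** *Let $B$ be a set of $b$ cells, and let $d,w,r$ be positive integers. There are $d$ subsets of $B$ from whose counts $(o_i)_{i\in B}$ can be recovered with error probability at most*

$$
P(o(B)>w)+\exp\big(b\,g(w/b)\big)\,r^{-d/2}+(2wb+1)^r\,2^{-d}.\tag{A.14}
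$$

*Proof.* Choose the subsets independently and uniformly. Decode by finding a nonnegative integer vector with sum at most $w$ that has the observed subset sums. There are $\binom{w+b}b\le\exp(b\,g(w/b))$ candidates.

Condition on the true vector, and assume that its sum is at most $w$. If a candidate differs from it in at least $r$ coordinates, one random subset fails to separate the two with probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le r^{-1/2}$. This is the Littlewood–Offord inequality of Erdős [7]. At most $(2wb+1)^r$ wrong candidates differ in fewer coordinates, and each survives one subset with probability at most $1/2$. A union bound shows that the average error probability is at most (A.14), so some choice of subsets achieves this bound. ∎

**Lemma A.7.** *If $T$ determines $(o_i)_{i\in B}$, then $R^2(T)\ge(|B|-1)/(k-1)$. Under (2.2), if these counts can be recovered from $T$ with probability tending to one, then $R^2(T)\ge|B|/k-o(1)$.*

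*Proof.* Let $U_i$ be the $i$-th term of the middle sum in (A.1). It is a centered function of $o_i$, and

$$
\operatorname{Cov}(U_i,U_{i'})=\frac{2(n-1)}n\big(I(i=i')-\sqrt{p_ip_{i'}}\big)^2.
$$

Put $W_B=\sigma_{n1}^{-1}\sum_{i\in B}U_i$ and $t=\sum_{i\notin B}p_i$. Then

$$
\mathbb E(W_n-W_B)^2=\frac{k-|B|-2t+t^2}{k-1}\le\frac{k-|B|}{k-1}.
$$

This proves the first claim, because $1-R^2(T)$ is the smallest mean squared error of a predictor of $W_n$ based on $T$.

For the second claim, let $\widehat W$ be a function of $T$ with $P(\widehat W\ne W_B)\to0$, and let $\tau_C(x)=\max(-C,\min(x,C))$. Then

$$
\|W_n-\tau_C(\widehat W)\|_2\le\|W_n-\tau_C(W_n)\|_2+\|W_n-W_B\|_2+o(1).
$$

The variables $W_n^2$ are uniformly integrable, since $W_n\stackrel d\to N(0,1)$ and $\mathbb EW_n^2=1$. Let $n\to\infty$ and then $C\to\infty$. ∎

*Proof of Theorem 2.1.* Suppose that $x_i\in[0,1]$ and $\sum_ix_ih_i\le h_1+\dots+h_j$. Then

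$$
h_j\sum_{i>j}x_i\le\sum_{i>j}x_ih_i\le\sum_{i\le j}(1-x_i)h_i\le h_j\sum_{i\le j}(1-x_i),
$$

so $\sum_ix_i\le j$. By Lemmas A.1(b) and A.2 and the bound $h_i\le g(e_i)$, this applies both to $x_i=\rho_i/49$ and to $x_i=(\rho_i-\varepsilon_i)_+$. Lemma A.1(a) now gives (2.1). The last statement of the theorem follows from subadditivity of entropy and Lemma A.7. ∎

*Proof of Theorem 2.2.* (a) By (2.2) and (2.3), there is a sequence $C_n\to\infty$ such that all but $o(k)$ cells satisfy both $e_i\sqrt k\ge C_n$ and $k\,g(e_i)\ge C_nd\log n$. Let $\lambda$ be the smallest expected count among these cells. Lemma A.4 with $b=d\log(n+1)$ shows that $K(Q_u^T\|P^T)\to0$ for each fixed $u>0$. By Pinsker's inequality, $Q_u(F_n)-P(F_n)\to0$ for all events $F_n\in\sigma(T)$.

Let $(I,Z)$ be a subsequential limit in law of $(I(F_n),W_n)$ under $P$. Lemma A.3 gives

$$
\mathbb E\big(I\exp(uZ)\big)=\mathbb E(I)\exp(u^2/2)\qquad\text{for all }u>0.
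$$

By uniqueness of Laplace transforms, $I$ and $Z$ are independent. Hence $P(F_n\cap\{W_n\le x\})-P(F_n)\Phi(x)\to0$. Apply this to $F_n=\{P(W_n\le x\mid T)>\Phi(x)\}$ and to its complement. We get $\mathbb E|P(W_n\le x\mid T)-\Phi(x)|\to0$ for each $x$. Monotonicity and a finite grid of values of $x$ give (2.4).

Moreover, (2.4) implies $\mathbb E(\tau_C(W_n)\mid T)\to0$ in $L^2$ for each $C$. Uniform integrability of $W_n^2$ then gives $R^2(T)\to0$. This last implication uses only (2.2) and (2.4).

(b) By the preceding remark, it suffices to find families with $\limsup R^2(T)>0$. Condition (2.2) implies that only $o(k)$ cells have $e_i<k^{-1/2}$. Since (2.3) fails, there are $\gamma\in(0,1)$ and a subsequence along which at least $\gamma k$ cells satisfy

$$
e_i\ge k^{-1/2}\qquad\text{and}\qquad\gamma k\,g(e_i)\le d\log n.\tag{A.15}
$$

Let $B$ consist of $b=\lfloor\gamma k/(64\kappa)\rfloor$ of these cells. By Lemma A.7, it is enough to recover their counts with probability tending to one.

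If $n\ge k^{2\kappa}$, then $e_i\ge\sqrt n$ and $g(e_i)\ge\frac12\log n$. So $d\ge\gamma k/2\ge b$, and singletons suffice.

If $n<k^{2\kappa}$, let $\mu=\max_{i\in B}e_i$, and apply Lemma A.6 with $w=\lfloor2b\mu\rfloor$ and $r=\lceil k^{1/4}\rceil$. The first term of (A.14) is at most $1/(b\mu)\to0$, by Chebyshev's inequality. From (A.15),

$$
b\,g(w/b)\le2b\,g(\mu)\le\frac{d\log k}{16},\qquad d\ge\frac{\gamma k\,g(k^{-1/2})}{2\kappa\log k}\ge\frac{\gamma\sqrt k}{4\kappa}.
$$

The second term of (A.14) is therefore at most $k^{-d/16}$. The third tends to zero because $r\log(2wb+1)=O(k^{1/4}\log k)=o(d)$. ∎

*Proof of Theorem 2.3.* Condition (2.2) holds because $k=o(n^2)$. Put $\Lambda=\log(k/n)$. We have $h_1\sim n\Lambda/k$, by (A.2) and $P(o_1=1)\sim n/k$. Again by (A.2), each subset count has entropy at most $\frac12\log n+O(1)$. Since also $H(T)\le kh_1$, every family of $d$ subset counts satisfies

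$$
H(T)\le(\theta_1+o(1))\,n\Lambda .
$$

The upper bound in (a) follows from Theorem 2.1 with $j=\max(1,\lceil H(T)/h_1\rceil)$. The upper bound in (b) is Lemma A.5.

The lower bounds are trivial if $\theta=0$. Otherwise fix $0<t<\theta_1$, and choose $t'$ and $\epsilon>0$ with $t<t'<(1-\epsilon)\theta$. Apply Lemma A.6 with

$$
b=\lfloor tk\rfloor,\qquad w=\lfloor t'n\rfloor,\qquad r=\lceil n^{1-\epsilon}\rceil .
$$

The first term of (A.14) tends to zero by the law of large numbers. The second does so because $b\,g(w/b)\sim t'n\Lambda$, whereas $\frac d2\log r\sim(1-\epsilon)\theta n\Lambda$. The third does so because $r\log(2wb+1)=O(n^{1-\epsilon}\log n)=o(d)$. Thus the counts in a set $B$ of $b$ cells are recovered with probability tending to one. If $\theta>1$, the same computation works with $b=k$ and $w=n$. Lemma A.7 gives $R^2(T)\ge t-o(1)$, and letting $t\uparrow\theta_1$ proves (a).

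For (b), Lemma A.3 shows that $Q_u$ is contiguous to $P$. So under both laws the recovery succeeds with probability tending to one, and $o(B)/n\to t$ in probability. Given $o(B)=n'$, the counts in $B$ form an equiprobable multinomial vector under $P$. Under $Q_u$ they form a symmetric Dirichlet mixture with total parameter $\beta'=\beta b/k$. For any sequence $n'\sim tn$, the shift which (2.5) assigns to this smaller table is

$$
\frac{\sqrt{n'(n'-1)(b-1)/2}}{\beta'+1}\to u\sqrt t .
$$

By Lemma A.3, Pearson's test on the recovered table has size tending to $\alpha$ and power tending to $1-\Phi(z_\alpha-u\sqrt t)$. Multiplying the test by a factor $1-o(1)$ makes its level at most $\alpha$. Letting $t\uparrow\theta_1$ completes the proof. ∎
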